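\documentclass[prl,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZN}{\mathbb Z_N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Phase-space confinement and exact fractal dimensions\\ in a self-dual long-range model with correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roy, Basu and Khaymovich introduced a self-dual chain whose random hopping decays with a power $a$ in real space and a power $a'$ in momentum space. They predicted ergodic eigenstates whenever $a,a'>1$. For Gaussian couplings and odd system size, we determine the support dimension $D_1$ of typical eigenstates in this whole quadrant, apart from the lines $a=3/2$ and $a'=3/2$. The square $1<a,a'<3/2$ turns out to be a phase that is fractal in both spaces at once. There, all but a vanishing fraction of the eigenstates have $D_q=(a'-1/2)/(a+a'-1)$ in real space and $1-D_q$ in momentum space, for $1\le q\le2$. Each of these states occupies only polylogarithmically many Planck cells. When either exponent exceeds $3/2$, the dimension $D_1$ jumps to one in both spaces. The proof combines classical barriers in phase space with a rigorous form of resonance counting that needs only one random parameter per scale.
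\end{abstract}

\maketitle

\textit{Introduction --}
Non-ergodic extended states occupy $N^D$ out of $N$ sites, with $0<D<1$. The standard example of a whole phase of such states is the Rosenzweig--Porter ensemble~\cite{KKCA}, where the phase has been established rigorously~\cite{vSW,CEH}. Those proofs, like the recent ones for power-law band matrices~\cite{FYY}, rely on of order $N^2$ independent matrix elements. Much less is known when the hopping and the potential are both strongly correlated.

Roy, Basu and Khaymovich~\cite{RBK} asked where ergodicity breaks in such systems and what the fractal dimensions are. Their test case is a family with Aubry--Andr\'e duality~\cite{AA,NKK}. The hopping is random, translation invariant and decays as $|r|^{-a}$, and the Fourier coefficients of the potential decay as $|p|^{-a'}$. For $a,a'>1$ both series converge absolutely, and their heuristic count gives states that are ergodic in both spaces. They also report strong finite-size effects in that region.

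Here we prove that, for Gaussian couplings, this quadrant contains two different phases, shown in Table~\ref{tab}. The boundary between them is set by the differentiability of the two series. In the square $1<a,a'<3/2$, typical eigenstates are confined in phase space, and their real-space and momentum-space dimensions add up to one. So the prediction of~\cite{RBK} fails there. We are not aware of an earlier prediction of this phase or of its exponent.

\begin{table}[h]
\caption{\label{tab}Dimensions of typical eigenstates for $a,a'>1$ and $a,a'\ne3/2$ (Theorem~\ref{main}).}
\begin{ruledtabular}
\begin{tabular}{lccc}
Region & Real space & Momentum space & Proved for\\ \hline
$\max(a,a')<3/2$ & $(a'-\frac12)/(a+a'-1)$ & $(a-\frac12)/(a+a'-1)$ & $1\le q\le 2$\\
$\max(a,a')>3/2$ & $1$ & $1$ & $q=1$
\end{tabular}
\end{ruledtabular}
\end{table}

The closest earlier model has the same kind of potential and nearest-neighbor hopping~\cite{dML}. Its localization length is expected to scale as $N^{2a'-1}$~\cite{Pires}, which agrees with the second row of the table. The first row requires a rough dispersion law as well. Its classical origin is that the level lines of a sum $f(x)+g(p)$ are enclosed by blocking rectangles. This is known for Brownian fields~\cite{Kendall,DW}, corner percolation~\cite{Pete} and additive Gaussian fields~\cite{Muirhead}. Barriers are also a familiar route to localization in one dimension~\cite{SS}, and were recently used for power-law hopping with an independent potential~\cite{JS}. In our setting the particle can jump over every barrier, in position and in momentum, and all cells in a row or column of phase space share their disorder. The main task is to control the resulting resonances.

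\medskip
\textit{Resonance counting by spectral averaging --}
We begin with a general estimate. It belongs to the family of spectral averaging bounds~\cite{Wegner,SW,AENSS}, and its part (b) is a version of the Thouless criterion~\cite{ET}.

Let $H$ and $W\ge0$ be Hermitian matrices. Assume that $H_t=H+tW$ has simple spectrum for some $t$, and hence for all but finitely many $t$. Under an integral over $t$, the symbol $\sum_\psi$ runs over the normalized eigenvectors of $H_t$, with eigenvalues $\lambda_\psi$. Let $\|y\|_W\in[0,\infty]$ be the least constant such that $|\ip yv|\le\|y\|_W\|W^{1/2}v\|$ for all $v$. In particular, $\|Wy\|_W=\|W^{1/2}y\|$.

\begin{lemma}\label{cross}
(a) For any measurable vector function $r(\lambda)$,
\[
\int dt\sum_\psi|\ip{Wr(\lambda_\psi)}\psi|^2\le\int d\lambda\,\|W^{1/2}r(\lambda)\|^2 .
\]
(b) Let $W\le2$, and let $Y=\sum_i|y_i\rangle\langle y_i|$ satisfy $Y\le W$ and $\sum_i\|y_i\|_W^2\le M$. Let $\phi$ be a unit vector with $\|(H-\lambda_0)\phi\|_W+T\|W^{1/2}\phi\|\le s$ for some real $\lambda_0$. Then
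\[
\int_{-T}^Tdt\sum_\psi|\ip\phi\psi|^2\,\ip\psi{Y\psi}\le6s\sqrt M .
\]
\end{lemma}

\begin{proof}
The eigenvalues form analytic branches with velocities $\ip\psi{W\psi}\ge0$. On a constant branch $W\psi=0$, so it contributes to neither integral. Every other branch is strictly increasing, and we use $\lambda$ as the variable on it. This replaces $\int dt\sum_\psi$ by $\int d\lambda\sum_jv_j^{-1}$. Here $j$ labels the crossings $H_{t_j}\psi_j=\lambda\psi_j$, and $v_j=\ip{\psi_j}{W\psi_j}$.

For almost every $\lambda$ the $t_j$ are distinct and $v_j>0$. Since $(t_i-t_j)\ip{\psi_i}{W\psi_j}=0$, the vectors $v_j^{-1/2}W^{1/2}\psi_j$ are orthonormal. Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_j|\ip y{\psi_j}|^2/v_j\le\|y\|_W^2 ,
\end{equation}
which proves (a).

For (b), keep the crossings with $|t_j|\le T$. The numbers $\ip{\psi_j}{Y\psi_j}/v_j$ are at most $1$, and by~\eqref{bessel} their sum is at most $M$. Also
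\[
(\lambda-\lambda_0)\ip\phi{\psi_j}=\ip{(H-\lambda_0)\phi}{\psi_j}+t_j\ip{W\phi}{\psi_j},
\]
so~\eqref{bessel} and $v_j\le2$ give $\sum_j|\ip\phi{\psi_j}|^2\le2s^2/(\lambda-\lambda_0)^2$. The integrand in $\lambda$ is therefore at most $\min\{M,2s^2/(\lambda-\lambda_0)^2\}$, whose integral is $4s\sqrt{2M}$.
\end{proof}

Part (b) assumes nothing about the eigenvectors with which $\phi$ may hybridize, and the size of the matrix does not appear in it. This lets us treat each scale separately, with no induction over scales.

\medskip
\textit{Self-dual model --}
Let $N$ be odd and identify $\ZN$ with the integers in $(-N/2,N/2)$. Then $|n-n'|$ denotes distance on the circle. Put $\hat\psi(k)=N^{-1/2}\sum_ne^{-2\pi ikn/N}\psi(n)$. We write $u(X)$ and $u(P)$ for multiplication of $\psi$ and of $\hat\psi$ by a function $u$. The model of~\cite{RBK} is
\begin{equation}\label{model}
H=f(X)+g(P),\qquad
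f(n)=\sum_{p\ne0}\frac{\bar j_p}{|p|^{a'}}e^{2\pi ipn/N},\qquad
g(k)=\sum_{r\ne0}\frac{j_r}{|r|^{a}}e^{-2\pi irk/N}.
\end{equation}
Thus $H_{nn'}=j_{n-n'}/|n-n'|^a$ for $n\ne n'$. We take $j_r$ and $\bar j_p$, for $r,p>0$, to be independent standard complex Gaussians, with $j_{-r}=j_r^*$ and $\bar j_{-p}=\bar j_p^{\,*}$.

The law of $H$ is invariant under shifts of position and of momentum, and the Fourier transform exchanges $a$ and $a'$. The spectrum is almost surely simple, because the discriminant is a polynomial in the couplings that is nonzero for $g=0$ and generic $f$.

For a unit vector, the inverse participation ratios and finite-size fractal dimensions are
\[
I_q(\psi)=\sum_n|\psi(n)|^{2q},\qquad D_q(\psi)=\frac{\ln I_q(\psi)}{(1-q)\ln N}.
\]
The limit $D_1\ln N$ is the Shannon entropy of $|\psi|^2$, and $D_q$ is nonincreasing in $q$. A statement holds for \emph{typical eigenvectors} if, with probability tending to one as $N\to\infty$, it holds for all but $o(N)$ of them. Constants $c,C>0$ may depend on $a$ and $a'$, and $N$ is always large.

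\begin{theorem}\label{main}
(i) Let $1<a,a'<3/2$ and $D=(a'-\frac12)/(a+a'-1)$. Typical eigenvectors satisfy, for all $1\le q\le2$,
\[
D_q(\psi)=D+O\Big(\frac{\ln\ln N}{\ln N}\Big),\qquad
D_q(\hat\psi)=1-D+O\Big(\frac{\ln\ln N}{\ln N}\Big).
\]
(ii) Let $a,a'>1$, with $\max(a,a')>3/2$ and $a,a'\ne3/2$. Typical eigenvectors satisfy $D_1(\psi)=1-o(1)$ and $D_1(\hat\psi)=1-o(1)$.
\end{theorem}

\textit{Fractal phase --}
Put $\alpha=a'-\frac12$, $\beta=a-\frac12$ and $\bar\alpha=\min(\alpha,1)$. For $0<\alpha,\beta<1$, the functions $f$ and $g$ are periodic analogues of fractional Brownian motions with Hurst exponents $\alpha$ and $\beta$. A Planck cell consists of $\ell$ sites and $m$ momenta, with $\ell m=N$. Requiring $f$ and $g$ to vary by the same energy $\Delta$ across it gives
\begin{equation}\label{cell}
\ell=N^{\bar\alpha/(\bar\alpha+\beta)},\qquad m=N/\ell,\qquad \Delta=\ell^{-\beta}=m^{-\bar\alpha}.
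\end{equation}
In the square $1<a,a'<3/2$ we have $\ell=N^D$.

Fix a smooth real function $\gamma_0\not\equiv0$ supported in $(-1,1)$, and let $\gamma(n)\propto\gamma_0(n/\ell)$ have norm one. For $z=(x,k)\in\ZN^2$ define the coherent state and the Husimi distribution
\[
e_z(n)=e^{2\pi ikn/N}\gamma(n-x),\qquad \mu_\psi(z)=N^{-1}|\ip{e_z}\psi|^2 .
\]
We have $N^{-1}\sum_z|e_z\rangle\langle e_z|=1$, so $\mu_\psi$ is a probability measure. Its marginals are $|\psi|^2$ and $|\hat\psi|^2$ smeared with $\gamma^2$ and $|\hat\gamma|^2$. In the square we use the metric
\[
d(z,z')=\max\{(|x-x'|/\ell)^\alpha,\ (|k-k'|/m)^\beta\}.
\]
For $1\le\rho\le1/\Delta$, a ball of radius $\rho$ has of order $N\rho^\kappa$ points, or $\rho^\kappa$ cells, where $\kappa=1/\alpha+1/\beta$.

\begin{theorem}[Confinement]\label{conf}
Let $1<a,a'<3/2$. There are $c,C,C_0>0$ such that for all $\rho\ge(\ln N)^{C_0}$,
\begin{equation}\label{confeq}
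\frac1N\,\EE\sum_\psi\ \sum_{d(z,z')>\rho}\mu_\psi(z)\mu_\psi(z')\le C\rho^{-c}.
\end{equation}
\end{theorem}

By shift invariance, the left side of~\eqref{confeq} is also the Husimi weight of $e^{-itH}e_0$ outside the ball of radius $\rho$, averaged over disorder and over infinite time. So the theorem also excludes transport in this time-averaged sense.

The mechanism is as follows; Appendices B and C give the proof. Since $\alpha,\beta<1$, at every scale $\rho$ there is a fixed positive probability that a given point is surrounded by a rectangular wall of height of order $E=\rho\Delta$. The wall encloses $M\sim\rho^\kappa$ states. They leak out by long jumps with amplitude $\sigma\sim\Delta\rho^{-\min(\alpha/\beta,\beta/\alpha)}$. Now raise $f$ outside the column of the rectangle, and raise $g$ outside its row, by the same amount. This is a single Gaussian degree of freedom. It leaves the interior fixed and raises \emph{every} exterior cell. Lemma~\ref{cross} then bounds the fraction of hybridized states by
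\begin{equation}\label{theta}
\frac{\sigma\sqrt M}{E}\sim\rho^{-\theta},\qquad
\theta=1+\min\Big(\frac\alpha\beta,\frac\beta\alpha\Big)-\frac\kappa2
=\frac{(\alpha+\beta)\,(2\min(\alpha,\beta)-1)}{2\alpha\beta}.
\end{equation}
The exponent $\theta$ is positive exactly when $a,a'>1$.

The matching lower bound on the dimension holds for every eigenvector, and in a larger region.

\begin{theorem}[Inverse participation ratio]\label{ipr}
Let $1<a<3/2$ and $a'>1/2$, $a'\ne3/2$. With probability $1-O(N^{-10})$, every eigenvector satisfies $I_2(\psi)\le C(\ln N)^5/\ell$.
\end{theorem}

Locally, an eigenvector is built from momenta close to a level set of $g$. For $\beta>1/2$, few pairs of such momenta have a given sum, and this limits their constructive interference. The proof is in Appendix D.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take $\rho$ to be a power of $\ln N$ so large that~\eqref{confeq} is at most $(\ln N)^{-2}$. By Markov's inequality, a typical eigenvector has a center $z$ with $\mu_\psi\{d(z,\cdot)>\rho\}\le1/\ln N$. Hence $|\psi|^2$ has weight at most $1/\ln N$ outside an arc of $C\ell\rho^{1/\alpha}$ sites. Its entropy is then at most $\ln\ell+O(\ln\ln N)$. Theorem~\ref{ipr} gives $-\ln I_2\ge\ln\ell-O(\ln\ln N)$, and $D_2\le D_q\le D_1$ for $1\le q\le2$. Duality gives the statement for $\hat\psi$.
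\end{proof}

The same two bounds show that the spectral average of $I_2$ is $N^{-D}(\ln N)^{O(1)}$ in the square, with probability tending to one.

\medskip
\textit{Phase of full dimension --}
For $a>3/2$ the group velocity exists, and a particle can follow one branch of the dispersion law over a macroscopic distance. To measure spreading, for $0<\ep<1$ put
\[
\|v\|_{(\ep)}=\max\{\|\one_Sv\|:\ S\subset\ZN,\ |S|\le N^{1-\ep}\}.
\]

\begin{theorem}\label{ext}
Under the assumptions of Theorem~\ref{main}(ii), for each $0<\ep<1$,
\[
\frac1N\,\EE\sum_\psi\big(\|\psi\|_{(\ep)}^2+\|\hat\psi\|_{(\ep)}^2\big)\to0 .
\]
\end{theorem}

Appendix E proves this by comparing $H$ with an operator that absorbs all momenta outside one branch. The comparison again uses Lemma~\ref{cross}.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
At most $N^{1-\ep}$ sites have $|\psi(n)|^2>N^{\ep-1}$. Therefore $1\ge D_1(\psi)\ge(1-\ep)(1-\|\psi\|^2_{(\ep)})$, and likewise for $\hat\psi$. Apply Theorem~\ref{ext} and Markov's inequality, and let $\ep\to0$ slowly.
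\end{proof}

\textit{Conclusions and outlook --}
In the Gaussian model~\eqref{model} with $1<a,a'<3/2$, the fractal dimension of typical eigenstates is fixed by the shape of a Planck cell. These states are extended in each basis separately, but up to logarithms they occupy the smallest phase-space area that the uncertainty principle allows. Throughout the square $1/3<D<2/3$, so $D_1$ is discontinuous across both sides $a=3/2$ and $a'=3/2$.

We have not treated the two critical lines or the level statistics. Nor have we determined $D_q$ outside the ranges of $q$ in Table~\ref{tab}. The most interesting open region is $1/2<\min(a,a')\le1$ with $\max(a,a')<3/2$. The barriers persist there, but $\theta\le0$, and our argument does not decide whether confinement survives.

\section*{Appendix A: Gaussian and commutator estimates}

Adding constants to $f$ and $g$ does not change the eigenvectors. From now on we add an independent standard real Gaussian constant to each. For $u(n)=\sum_pu_pe^{2\pi ipn/N}$ put
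\[
\|u\|_f^2=\sum_p\max(1,|p|)^{2a'}|u_p|^2,
\]
and define $\|u\|_g$ with $a$ in place of $a'$. Then $(f,g)$ is a standard Gaussian vector for the norm $\|h\|_*^2=\|h_1\|_f^2+\|h_2\|_g^2$ on pairs $h=(h_1,h_2)$ of real functions. We use three standard facts.
\begin{itemize}
\item[(G1)] For $h\ne0$ we can write $(f,g)=(f^\perp,g^\perp)+\tau h$, where $\tau$ is independent of $(f^\perp,g^\perp)$ and has density at most $\|h\|_*$.
\item[(G2)] $\PP(\mathcal E+h)\ge e^{-\|h\|_*^2}\PP(\mathcal E)^2$. This is Cauchy--Schwarz applied to the shifted density.
\item[(G3)] If two events are at distance at least $R$ in this norm, the product of their probabilities is at most $e^{-R^2/4}$~\cite{Maurey}.
\end{itemize}
By Fubini, the simplicity assumption of Lemma~\ref{cross} holds on almost every line in (G1).

A \emph{bump of width} $L\ge1$ is a function $u(n)=\upsilon((n-n_0)/L)$, where $\upsilon\in C_c^\infty(\mathbb R)$ is fixed and the rescaled support is shorter than the circle. Summation by parts gives, for every $j$,
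\begin{equation}\label{bump}
|u_p|\le C_j\frac LN\Big(1+\frac{|p|L}N\Big)^{-j},\qquad\text{hence}\qquad
\|u\|_f\le C(N/L)^\alpha,\quad\|u\|_g\le C(N/L)^\beta .
\end{equation}
In particular,
\begin{equation}\label{gam}
|\hat\gamma(k)|^2\le C_jm^{-1}(1+|k|/m)^{-j},\qquad\sum_k|\hat\gamma(k)|^2(|k|/N)^{2\beta}\le C\Delta^2 .
\end{equation}

Call $F$ \emph{$s$-H\"older with constant $\Lambda$} if $|F(k)-F(k')|\le\Lambda(|k-k'|/N)^s$, where $0<s\le1$. Multiplication by $e^{2\pi ipX/N}$ shifts the momentum by $p$, so its commutator with $F(P)$ has norm at most $\Lambda(|p|/N)^s$. Summing over $p$ with~\eqref{bump}, we get for a bump of width $L$
\begin{equation}\label{comm}
\|[F(P),u(X)]\|\le C\Lambda L^{-s}.
\end{equation}
The same holds with $X$ and $P$ exchanged.

Let $\alpha>0$, $\alpha\ne1$ and $0<\beta<1$. Summing the Fourier series gives
\begin{equation}\label{var}
\EE|f(n)-f(n')|^2\le C(|n-n'|/N)^{2\bar\alpha},\qquad \EE|g(k)-g(k')|^2\le C(|k-k'|/N)^{2\beta}.
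\end{equation}
From now on $\Lambda=\ln N$. Let $\mathcal H$ be the event that $f$ is $\bar\alpha$-H\"older and $g$ is $\beta$-H\"older, both with constant $\Lambda$. A union bound gives $\PP(\mathcal H^c)=O(N^{-10})$.

\section*{Appendix B: Barriers in phase space}

Let $0<\alpha,\beta<1$. To a dyadic scale $r=2^j\ge1$ we associate
\[
E=r\Delta,\qquad L=\lceil\ell r^{1/\alpha}\rceil,\qquad K=\lceil mr^{1/\beta}\rceil .
\]
We only use scales with $L,K<N/10$. Both $(L/N)^\alpha$ and $(K/N)^\beta$ are comparable to $E$. Put $f_0=f-f(0)$ and $g_0=g-g(0)$. By~\eqref{var} and Dudley's entropy bound~\cite{Kahane}, $\EE\max_{|n|\le3L}|f_0(n)|\le CE$, and similarly for $g_0$. So we can fix $b>1$, independent of $r$ and $N$, with
\begin{equation}\label{tame}
\PP\Big(\max_{|n|\le3L}|f_0(n)|\le(b-1)E,\ \max_{|k|\le3K}|g_0(k)|\le(b-1)E\Big)\ge\frac12 .
\end{equation}
We say there is a \emph{barrier at scale $r$} if
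\begin{equation}\label{barrier}
f_0(n)\ge-bE\ \text{ for }|n|\le3L,\qquad f_0(n)\ge3bE\ \text{ for }L\le|n|\le3L,
\end{equation}
and the same inequalities hold for $g_0$ with $K$ in place of $L$.

\begin{lemma}\label{bar}
Given $J$ distinct scales, the probability that none of them has a barrier is at most $Ce^{-cJ}$.
\end{lemma}

\begin{proof}
Call a barrier \emph{robust} if all its inequalities hold with a margin $E$. Choose a smooth $\upsilon\ge0$ supported in $(-4,4)$, with $\upsilon(0)=0$ and $\upsilon(y)=1$ for $1\le|y|\le3$. Adding $4bE\,(\upsilon(\cdot/L),\upsilon(\cdot/K))$ to a configuration in the event~\eqref{tame} produces a robust barrier. This shift has bounded norm by~\eqref{bump}. By (G2), each scale has a robust barrier with probability at least some $p_0>0$. Hence the event $\mathcal E$ that at least $p_0J/2$ of the scales have one has probability at least $p_0/2$.

For a function $u$ let $s_r(u)=E^{-1}\max_{|n|\le3L}|u(n)-u(0)|$. We claim that
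\begin{equation}\label{hardy}
\sum_rs_r(u)^2\le C\|u\|_f^2 .
\end{equation}
Let $c_i^2$ be the contribution of $2^i\le|p|<2^{i+1}$ to $\|u\|_f^2$. By Cauchy--Schwarz, the sum of $|u_p|$ over this block is at most $C2^{-i\alpha}c_i$. For $|n|\le3L$ we have $|e^{2\pi ipn/N}-1|\le C\min(1,|p|L/N)$. Therefore
\[
s_r(u)\le C\sum_ic_i\min\big(y_{ir}^{1-\alpha},y_{ir}^{-\alpha}\big),\qquad y_{ir}=2^iL/N .
\]
Since $0<\alpha<1$, this kernel has bounded row and column sums. Schur's test gives~\eqref{hardy}. The analogue with $K$ and $\|u\|_g$ holds too.

Suppose $(f,g)\in\mathcal E$ and $(f,g)+h$ has no barrier at any of the $J$ scales. At each robust scale, $h_1$ or $h_2$ must overcome the margin $E$. So~\eqref{hardy} gives $\|h\|_*^2\ge cJ$, and (G3) finishes the proof.
\end{proof}

\section*{Appendix C: Confinement of eigenstates}

We prove Theorem~\ref{conf}, so $1/2<\alpha,\beta<1$. Fix a small $\ep>0$, and then a large $C_0$.

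\medskip
\textit{Step 1: Reduction to one scale.}
Let $\mathcal P(\rho)$ be the left side of~\eqref{confeq} restricted to $\rho<d(z,z')\le2\rho$. It vanishes for $\rho>1/\Delta$. By dyadic summation, it suffices to prove $\mathcal P(\rho)\le C\rho^{-c}$ for $\Lambda^{C_0}\le\rho\le1/\Delta$. Put
\[
B=\{z:d(0,z)\le\rho^{1-3\ep}\},\qquad\Sigma=\{z:\rho/2<d(0,z)\le3\rho\},\qquad
\Phi(H)=\sum_\psi\mu_\psi(B)\mu_\psi(\Sigma).
\]
For a set $Z\subset\ZN^2$ let $Q_Z=N^{-1}\sum_{z\in Z}|e_z\rangle\langle e_z|$. Then $0\le Q_Z\le1$, $\mu_\psi(Z)=\ip\psi{Q_Z\psi}$ and $\Tr Q_Z=|Z|/N$. In particular $\Phi\le\Tr Q_B$, and $\Tr Q_B\ge c\rho^{(1-3\ep)\kappa}$.

The expectation $\EE\sum_\psi\mu_\psi(z)\mu_\psi(z')$ depends only on $z'-z$. If $z\in B$ and $\rho<d(z,z')\le2\rho$, then $z'\in\Sigma$. Consequently
\begin{equation}\label{red}
\mathcal P(\rho)\le\EE\Phi/\Tr Q_B .
\end{equation}
Consider the dyadic scales $r\in[\rho^{1-2\ep},\rho^{1-\ep}]$. They have $E\le\rho^{-\ep}$, so $L,K<N/10$. Let $\mathcal G_r$ be the event that $\mathcal H$ holds and there is a barrier at scale $r$. By Lemma~\ref{bar}, some $\mathcal G_r$ occurs except with probability $C\rho^{-c}$. There are at most $C\Lambda$ scales, so by~\eqref{red} it suffices to show
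\begin{equation}\label{goal}
\EE[\one_{\mathcal G_r}\Phi]\le C\Lambda^3\rho^{-2\ep}\Tr Q_B .
\end{equation}

\textit{Step 2: States trapped by a barrier.}
Fix a configuration in $\mathcal G_r$. Put
\[
\sigma=L^{-\beta}+K^{-\alpha},\qquad\text{so that}\qquad \sigma/E\le2r^{-1-\min(\alpha/\beta,\beta/\alpha)} .
\]
We continue the barrier outward by adding
\[
U_1(n)=2\Lambda\big((|n|-3L)_+/N\big)^\alpha,\qquad U_2(k)=2\Lambda\big((|k|-3K)_+/N\big)^\beta .
\]
Let $\tilde f=f_0+U_1$, $\tilde g=g_0+U_2$ and $A=\tilde f(X)+\tilde g(P)$. The functions $\tilde f$ and $\tilde g$ vanish at $0$ and are H\"older with constant $3\Lambda$. By~\eqref{barrier} and $\mathcal H$, we have $\tilde f\ge-bE$ everywhere, and $\tilde f\ge3bE+U_1/2$ for $|n|\ge L$. The same holds for $\tilde g$, with $U_2$ and $K$.

Let $\phi$ be a normalized eigenvector of $A$ with eigenvalue $\lambda_A\le bE$. Choose a smooth $0\le\chi\le1$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put $\chi_j=\chi(X/2^jL)$, for $j\ge0$ with $2^{j+1}L<N/2$. On vectors supported in $|n|\ge2^jL$, the quadratic form of $A-\lambda_A$ is at least that of $bE+U_1/2$, and so at least $c2^{j\alpha}E$. Also $(A-\lambda_A)\chi_j\phi=[\tilde g(P),\chi_j]\phi$. Thus~\eqref{comm} gives
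\[
\|\chi_j\phi\|\le C\Lambda\,2^{-j(\alpha+\beta)}\sigma/E .
\]
On $2^{j+1}L\le|n|<2^{j+2}L$ we have $\chi_j=1$ and $U_1\le C\Lambda2^{j\alpha}E$. Summing over $j$, and arguing in the same way in momentum space, we get
\begin{equation}\label{trap}
\|\one_{|n|\ge2L}\phi\|+\|\one_{|k|\ge2K}\hat\phi\|\le C\Lambda\sigma/E,\qquad
\|U_1(X)\phi\|+\|U_2(P)\phi\|\le C\Lambda^2\sigma .
\end{equation}

Let $\Pi$ be the spectral projection of $A$ on $(-\infty,bE]$. The operator $\one_{|n|<2L}(X)\one_{|k|<2K}(P)$ has squared Hilbert--Schmidt norm at most $16LK/N$. By~\eqref{trap}, it maps each $\phi$ to a vector of norm at least $1/2$. Hence
\begin{equation}\label{rank}
\operatorname{rank}\Pi\le64LK/N\le Cr^\kappa .
\end{equation}
For $z\in B$, the H\"older bounds and~\eqref{gam} give $\|Ae_z\|\le C\Lambda\rho^{1-3\ep}\Delta$. Since $\|(1-\Pi)e_z\|\le\|Ae_z\|/bE$,
\begin{equation}\label{cover}
\Tr Q_B(1-\Pi)\le C\Lambda^2\rho^{-2\ep}\Tr Q_B .
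\end{equation}

\textit{Step 3: Resonances with the exterior.}
Choose a smooth $0\le w\le1$ that vanishes on $[-2,2]$ and equals $1$ outside $(-3,3)$. Put
\[
W=w(X/L)+w(P/K),\qquad T=2\Lambda(3L/N)^\alpha\le C\Lambda E .
\]
Let $\Omega_1=\one_{|n|\ge3L}(X)$ and $\Omega_2=\one_{|k|\ge3K}(P)$. Then $\Omega_1+\Omega_2\le W\le2$. So $\|y\|_W\le\|y\|$ whenever $y$ is in the range of $\Omega_1$ or of $\Omega_2$.

With $\lambda_0=\lambda_A+f(0)+g(0)$ we have $(H-\lambda_0)\phi=-U_1(X)\phi-U_2(P)\phi$. By~\eqref{trap}, each $\phi$ satisfies the hypothesis of Lemma~\ref{cross}(b) with $s=C\Lambda^2\sigma$.

Next we choose $Y$. Let $z=(x,k)\in\Sigma$. If $|x|>\ell(\rho/2)^{1/\alpha}$, then $e_z=\Omega_1e_z$, and we put $y_z=N^{-1/2}e_z$. Otherwise $|k|>m(\rho/2)^{1/\beta}$, and we put $y_z=N^{-1/2}\Omega_2e_z$. In that case $\|e_z-\Omega_2e_z\|\le C\rho^{-\kappa}$, by~\eqref{gam} and $r\le\rho^{1-\ep}$. The operator $Y=\sum_{z\in\Sigma}|y_z\rangle\langle y_z|$ therefore satisfies
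\[
Y\le\Omega_1+\Omega_2\le W,\qquad\sum_z\|y_z\|_W^2\le C\rho^\kappa,\qquad Q_\Sigma\le2Y+C\rho^{-\kappa}.
\]
Now use $\mu_\psi(B)\le2\|\Pi\psi\|^2+2\|Q_B^{1/2}(1-\Pi)\psi\|^2$. The second term, summed over any orthonormal basis, is bounded by~\eqref{cover}. For the first term, apply Lemma~\ref{cross}(b) to each $\phi$ in an eigenbasis of the range of $\Pi$, and use~\eqref{rank}. This gives
\begin{align}
\frac1E\int_{-T}^T\Phi(H+tW)\,dt
&\le C\Lambda^3\rho^{-2\ep}\Tr Q_B+Cr^\kappa\Big(\Lambda^2\frac\sigma E\rho^{\kappa/2}+\Lambda\rho^{-\kappa}\Big)\notag\\
&\le C\Lambda^3\big(\rho^{-2\ep}+\rho^{-\theta+C'\ep}+\rho^{-\kappa+C'\ep}\big)\Tr Q_B .\label{line}
\end{align}
Here $\theta>0$ is given by~\eqref{theta}, and $C'$ depends only on $a$ and $a'$. For small $\ep$ the first term dominates.

\medskip
\textit{Step 4: Averaging.}
Apply (G1) with $h=(w(\cdot/L),w(\cdot/K))$. Each component is a constant minus a bump, so $\|h\|_*\le C/E$ by~\eqref{bump}. Fix $(f^\perp,g^\perp)$. If no value of $\tau$ gives a configuration in $\mathcal G_r$, there is nothing to estimate. Otherwise choose one such value $\tau_0$, and use that configuration in Steps 2 and 3.

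Any other such value satisfies $|\tau-\tau_0|\le T$. This follows from the H\"older bound on $f(3L)-f(0)$, since $w(3)-w(0)=1$. The density of $\tau$ is at most $C/E$, so~\eqref{line} bounds the conditional expectation of $\one_{\mathcal G_r}\Phi$, uniformly in $(f^\perp,g^\perp)$. This proves~\eqref{goal} and Theorem~\ref{conf}.\qed

\section*{Appendix D: Level sets of the dispersion and the inverse participation ratio}

Let $1/2<\beta<1$ and $\alpha>0$, $\alpha\ne1$. For real $y$ put $\omega_y(k)=[1+(g(k)-y)^2/\Delta^2]^{-1}$.

\begin{lemma}\label{level}
With probability $1-O(N^{-10})$, for all $y\in\mathbb R$ and $s\in\ZN$,
\[
\sum_k\omega_y(k)\le C\Lambda N\Delta,\qquad\sum_k\omega_y(k)\,\omega_y(s-k)\le C\Lambda m .
\]
\end{lemma}

\begin{proof}
We use local nondeterminism, in the sense of~\cite{Berman}. Condition on the values of $g$ at points whose distance from $k$ is at least $t$, where $1\le t<N/2$. Apply (G1) to a bump of width $t$ that equals $1$ at $k$ and vanishes at those points. By~\eqref{bump}, the conditional density of $g(k)$ is at most $C(N/t)^\beta$. Since $\Delta=(m/N)^\beta$, the conditional mean of $\omega_y(k)$ is at most $C\varpi(t)$, where $\varpi(t)=\min\{1,(m/t)^\beta\}$. This also holds for $t=0$, with $\varpi(0)=1$. As $1/2<\beta<1$,
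\[
\sum_{0\le t<N/2}\varpi(t)\le CN\Delta,\qquad\sum_{t\ge0}\varpi(t)^2\le Cm .
\]

Expand the $J$th power of the second sum in the lemma over $k_1,\dots,k_J$. Reveal $g$ at $k_1,s-k_1,k_2,s-k_2,\dots$ in this order. Let $t_i$ be the smaller of $|2k_i-s|$ and the distance from $k_i$ to $\{k_j,s-k_j\}_{j<i}$. That set is invariant under $k\mapsto s-k$. So both $k_i$ and $s-k_i$ are at distance at least $t_i$ from all points revealed before them, and the $i$th pair contributes at most $C\varpi(t_i)^2$. Given the earlier points, at most $4i$ choices of $k_i$ produce a given $t_i$. The $J$th moment is thus at most $J!\,(Cm)^J$.

Revealing one point at a time in the same way bounds the $J$th moment of the first sum by $J!\,(CN\Delta)^J$. Both sums therefore have exponential tails on the stated scales.

Take a union bound over $s$ and over $y\in\Delta\mathbb Z\cap[-N,N]$. If $|y-y'|\le\Delta$ then $\omega_y\le3\omega_{y'}$, which covers all $|y|\le N$. Finally, $\|g\|_\infty\le N$ with probability $1-O(N^{-10})$. In that case $\omega_y\le\omega_{\pm N}$ for $\pm y>N$.
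\end{proof}

\begin{proof}[Proof of Theorem~\ref{ipr}]
Work on the intersection of $\mathcal H$ with the event of Lemma~\ref{level}. Following Zygmund's $L^4$ argument~\cite{Zygmund}, write $\|v\|_4^4=N^{-1}\sum_s|\sum_k\hat v(k)\hat v(s-k)|^2$. Cauchy--Schwarz with the weights $\omega_y(k)\omega_y(s-k)$ gives, for every $v$ and $y$,
\begin{equation}\label{L4}
\|v\|_4^4\le\frac{C\Lambda}\ell\Big(\|v\|^2+\Delta^{-2}\|(g(P)-y)v\|^2\Big)^2 .
\end{equation}

Let $H\psi=\lambda\psi$ with $\|\psi\|=1$. For $x\in\ZN$ put $\gamma_x=\gamma(X-x)$, $\psi_x=\gamma_x\psi$ and $y_x=\lambda-f(x)$. Let $\mathcal N_x$ be the bracket in~\eqref{L4} for $v=\psi_x$ and $y=y_x$. The eigenvalue equation gives
\[
(g(P)-y_x)\psi_x=[g(P),\gamma_x]\psi+(f(x)-f(X))\psi_x .
\]
The last term has norm at most $\Lambda\Delta\|\psi_x\|$. We also have $\|\psi_x\|^2\le C/\ell$ and $\sum_x\|\psi_x\|^2=1$. By~\eqref{comm}, the commutator has norm at most $C\Lambda\Delta\ell^{-1/2}$. Parseval's identity in $x$ and~\eqref{gam} give
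\[
\sum_x\|[g(P),\gamma_x]\psi\|^2=\sum_p|\hat\gamma(p)|^2\,\|[g(P),e^{2\pi ipX/N}]\psi\|^2\le C\Lambda^2\Delta^2 .
\]
Consequently
\begin{equation}\label{Nx}
\max_x\mathcal N_x\le C\Lambda^2/\ell,\qquad\sum_x\mathcal N_x\le C\Lambda^2 .
\end{equation}
Now $\sum_x\|\psi_x\|_4^4=\|\gamma\|_4^4\,I_2(\psi)\ge cI_2(\psi)/\ell$. By~\eqref{L4} and~\eqref{Nx}, $I_2(\psi)\le C\Lambda\sum_x\mathcal N_x^2\le C\Lambda^5/\ell$.
\end{proof}

\section*{Appendix E: Full dimension beyond the exponent $3/2$}

We prove Theorem~\ref{ext}. By duality it suffices to treat $\|\psi\|_{(\ep)}$.

\subsection*{The case $a>3/2$, $a'>1$}

\textit{Step 1: Choice of a branch.}
Fix $s\in(1/2,\bar\alpha)$ and $\nu\in(0,\min(1,\beta-1))$. Write $f(n)=\mathsf f(n/N)$ and $g(k)=\mathsf g(k/N)$, where $\mathsf f$ and $\mathsf g$ are the trigonometric polynomials on $\mathbb R/\mathbb Z$ defined by~\eqref{model}, including the added constants. Let $\mathsf f_j$ and $\mathsf g_j$ be their parts with frequencies of modulus in $[2^j,2^{j+1})$. In this subsection, functions on $\mathbb R/\mathbb Z$ act through the arguments $X/N$ and $P/N$.

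The Salem--Zygmund bound~\cite{Kahane} gives $\EE\|\mathsf g_j\|_\infty\le C(j+1)^{1/2}2^{-j\beta}$, and likewise for $\mathsf f_j$ with $\alpha$. So the event
\[
\mathcal R=\big\{\|\mathsf f_j\|_\infty\le\Lambda_02^{-js}\text{ and }\|\mathsf g_j\|_\infty\le\Lambda_02^{-j(1+\nu)}\text{ for all }j\big\}
\]
has probability at least $1-C/\Lambda_0$, for any $\Lambda_0\ge1$. On $\mathcal R$, Bernstein's inequality shows that $\mathsf f$ is $s$-H\"older and that $\mathsf g'$ is bounded and $\nu$-H\"older, with constants $C\Lambda_0$.

Fix a small $\delta>0$ with $1/\delta$ an integer. Call $\xi_0$ \emph{good} if $|\mathsf g'(\xi)|\ge\delta$ whenever $|\xi-\xi_0|\le5\delta$. The Gaussian variable $\mathsf g'(\xi_0)$ has variance at least $c$. Hence
\begin{equation}\label{bad}
\PP(\mathcal R\cap\{\xi_0\text{ is not good}\})\le C\Lambda_0\delta^\nu .
\end{equation}

From here to the end of Step 3, constants may depend on $\Lambda_0$ and $\delta$. Fix $\xi_0$ and $x_0$, and take smooth cutoffs with values in $[0,1]$ as follows.
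\begin{itemize}
\item In momentum, $\chi$ is supported in $|\xi-\xi_0|\le\delta$. The function $\chi_1$ is $0$ within distance $3\delta$ of $\xi_0$ and $1$ beyond $4\delta$. The function $w$ is $0$ within $4\delta$ and $1$ beyond $5\delta$.
\item In position, $\vartheta$ and $\vartheta_1$ satisfy $\vartheta_1\vartheta=\vartheta$. They are supported in a fixed arc around $x_0$, so short that $|\mathsf f-\mathsf f(x_0)|\le\delta^2/2$ on it whenever $\mathcal R$ holds.
\end{itemize}
Put $\Gamma=\chi\vartheta$, $W=w^2$ and $\mathcal G=\mathcal R\cap\{\xi_0\text{ is good}\}$. We claim that
\begin{equation}\label{claim}
\EE\Big[\one_{\mathcal G}\sum_\psi\|\Gamma\psi\|_{(\ep)}^2\Big]=o(N).
\end{equation}
Apply (G1) with $h=(0,w^2)$, which has bounded norm. On $\mathcal R$ the oscillation of $g$ is bounded. So on each line, any two values of $\tau$ compatible with $\mathcal G$ differ by at most a constant $T$. As in Step 4 of Appendix C, it suffices to prove, uniformly over configurations in $\mathcal G$,
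\begin{equation}\label{claim2}
\int_{-T}^Tdt\sum_\psi\|\Gamma\psi\|^2_{(\ep)}=o(N),
\end{equation}
where $\psi$ now runs over the eigenvectors of $H+tW$.

Put $\eta=N^{-1+\ep/2}$ and $G(\lambda)=(H-iW-\lambda-i\eta)^{-1}$. To an eigenvector $\psi$ of $H+tW$ with eigenvalue $\lambda$, associate $u_\psi=-i\eta G(\lambda)\psi$. Then
\begin{equation}\label{u}
\|u_\psi\|\le1,\qquad\|wu_\psi\|^2\le\eta,\qquad u_\psi-\psi=(t+i)G(\lambda)W\psi .
\end{equation}
The first two bounds follow by taking the imaginary part of $\ip{u_\psi}{G^{-1}u_\psi}$. The identity follows from $G^{-1}\psi=-(t+i)W\psi-i\eta\psi$.

\medskip
\textit{Step 2: The vectors $u_\psi$ are spread out.}
We use a positive commutator, in the spirit of~\cite{Mourre}. Let $S$ be a nonempty set of at most $N^{1-\ep}$ sites. Put $\zeta(n)=(1-N^{-\ep/4}\operatorname{dist}(n,S))_+$, and define $\Theta$ on $\ZN$ by
\[
\Theta(0)=0,\qquad\Theta(n+1)-\Theta(n)=\zeta(n)^2-N^{-1}\sum_{n'}\zeta(n')^2 .
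\]
Since $\sum\zeta^2\le3N^{1-3\ep/4}$, the subtracted mean is $o(1)$ and $\eta\|\Theta\|_\infty=o(1)$. The increments of $\Theta$ are at most $1$ in modulus. All estimates in this step are uniform in $S$, $t$ and $\psi$.

Let $V=\mathsf g'/2\pi$ be the velocity operator. We have, in operator norm,
\begin{equation}\label{mourre}
i[H,\Theta]=\zeta V\zeta+o(1).
\end{equation}
Indeed, if $J_r$ are the hopping amplitudes, the two matrices have entries $iJ_{n-n'}(\Theta(n')-\Theta(n))$ and $iJ_{n-n'}(n'-n)\zeta(n)\zeta(n')$. For each fixed $j$, the part of their difference coming from $\mathsf g_j$ is a band matrix of fixed width with entries $o(1)$. It remains to bound these parts by a summable sequence. Bernstein's inequality gives $\|\mathsf g_j'\|_\infty\le C2^{-j\nu}$. For the commutator, cut the circle into arcs of length between $2^{j+1}$ and $2^{j+2}$. The operator $\mathsf g_j$ connects only equal or adjacent arcs, and on two adjacent arcs $\Theta$ is within $C2^j$ of a constant. So $\|[\mathsf g_j,\Theta]\|\le C2^j\|\mathsf g_j\|_\infty\le C2^{-j\nu}$. This proves~\eqref{mourre}.

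The kernels of $w$ and $\chi$ decay faster than any power of $|n-n'|$. Thus $\|[w,\Theta]\|\le C$, and $\|[w,\zeta]\|+\|[\chi,\zeta]\|=o(1)$. For $u=u_\psi$ we have $(H-\lambda)u=i\eta(u-\psi)+iw^2u$. With~\eqref{u} this gives
\[
|\ip u{[H,\Theta]u}|\le2|\ip{\Theta u}{(H-\lambda)u}|\le C\eta\|\Theta\|_\infty+C\sqrt\eta=o(1).
\]
So $\ip{\zeta u}{V\zeta u}=o(1)$. Since $\xi_0$ is good, $\pm V\ge c-CW$ for one choice of sign. Also $\|w\zeta u\|=o(1)$. It follows that $\|\zeta u\|=o(1)$, and then $\|\one_S\Gamma u\|\le\|\zeta\Gamma u\|=o(1)$. We have shown
\begin{equation}\label{flat}
\|\Gamma u_\psi\|_{(\ep)}=o(1).
\end{equation}

\textit{Step 3: Comparison of $\psi$ with $u_\psi$.}
Let $F$ be a complex function of momentum with Lipschitz constant at most $C$, and put $\mathcal B=F+f(X)$. Let $(\chi_\circ,\vartheta_\circ)$ be either $(\chi,\vartheta)$ or $(\chi_1,\vartheta_1)$. If $|F+\mathsf f(x_0)|\ge\delta^2$ on the support of $\chi_\circ$, then for every $v$,
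\begin{equation}\label{ell}
\|\chi_\circ\vartheta_\circ v\|\le C\|\chi_\circ\vartheta_\circ\mathcal Bv\|+CN^{-s}\|v\| .
\end{equation}
To see this, let $f_c$ be $f$ truncated to the range $\mathsf f(x_0)\pm\delta^2/2$. It is $s$-H\"older, and $f_c\vartheta_\circ=f\vartheta_\circ$. We have
\[
(F+f_c)\chi_\circ\vartheta_\circ v=\chi_\circ\vartheta_\circ\mathcal Bv+\chi_\circ[F,\vartheta_\circ]v+[f_c,\chi_\circ]\vartheta_\circ v .
\]
The left side has norm at least $\frac12\delta^2\|\chi_\circ\vartheta_\circ v\|$. By~\eqref{comm}, the two commutators are $O(N^{-1})$ and $O(N^{-s})$. This proves~\eqref{ell}.

Let $\mathcal I=\mathsf f(x_0)+\mathsf g([\xi_0-2\delta,\xi_0+2\delta])$, an interval of bounded length. If $\lambda_\psi\notin\mathcal I$, apply~\eqref{ell} with $(\chi,\vartheta)$ and $\mathcal B=H+tW-\lambda_\psi$. This gives $\|\Gamma\psi\|\le CN^{-s}$, so these eigenvectors contribute $o(N)$ to~\eqref{claim2}.

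Now let $\lambda\in\mathcal I$, let $y$ be a unit vector, and put $v=G(\lambda)^*\Gamma^*y$. Then $\mathcal Bv=\vartheta\chi y$, where $\mathcal B=H+iW-\lambda+i\eta$. The condition for~\eqref{ell} holds on the support of $\chi_1$. Within $5\delta$ of $\xi_0$ this is because $\xi_0$ is good, and beyond $5\delta$ it is because $w=1$. Since $\chi_1\vartheta\chi=[\chi_1,\vartheta]\chi=O(1/N)$, we obtain
\[
\|w\vartheta_1v\|\le\|\chi_1\vartheta_1v\|\le CN^{-1}+CN^{-s}\|v\| .
\]
Moreover, $\mathcal B(1-\vartheta_1)v=-[\mathcal B,\vartheta_1]v$ has norm at most $C\|v\|/N$. Pairing it with $(1-\vartheta_1)v$ and taking the imaginary part gives $\|w(1-\vartheta_1)v\|^2\le C\|v\|^2/N$. Because $2s>1$, the two bounds together give
\[
\|wv\|^2\le C(1+\|v\|^2)/N .
\]
The operator $H-iW$ is dissipative, so Plancherel's theorem applied to its contraction semigroup gives $\int\|v\|^2d\lambda\le\pi/\eta$. Hence $\int_{\mathcal I}\|wv\|^2d\lambda\le C/(N\eta)$.

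By~\eqref{u}, $|\ip y{\Gamma(u_\psi-\psi)}|=|t+i|\,|\ip{Wv(\lambda_\psi)}\psi|$. Apply Lemma~\ref{cross}(a) with $r=\one_{\mathcal I}v$, and sum over $y$ in an orthonormal basis. The result is
\[
\int_{-T}^Tdt\sum_{\psi:\,\lambda_\psi\in\mathcal I}\|\Gamma(u_\psi-\psi)\|^2\le C/\eta=o(N).
\]
Together with~\eqref{flat}, this proves~\eqref{claim2}, and hence~\eqref{claim}.

\medskip
\textit{Step 4: Summing over branches.}
Take a partition of unity $\chi^{(i)}$ in momentum, with centers $\xi_i=i\delta$, and a partition of unity $\vartheta^{(j)}$ in position, both of the kind used above. The number of pieces does not depend on $N$. On $\mathcal R$ write
\[
\psi=\sum_{i\text{ good}}\sum_j\chi^{(i)}\vartheta^{(j)}\psi+\chi_{\rm bad}\psi,\qquad \chi_{\rm bad}=\sum_{i\text{ not good}}\chi^{(i)} .
\]
The first sum is controlled by~\eqref{claim}. For the remainder, $\sum_\psi\|\chi_{\rm bad}\psi\|^2\le\Tr\chi_{\rm bad}$, and we use~\eqref{bad}. Therefore
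\[
\limsup_{N\to\infty}\frac1N\EE\sum_\psi\|\psi\|^2_{(\ep)}\le\frac C{\Lambda_0}+C\Lambda_0\delta^\nu ,
\]
where $C$ is now independent of $\Lambda_0$ and $\delta$. Let $\delta\to0$, and then $\Lambda_0\to\infty$.

\subsection*{The case $1<a<3/2<a'$}

By duality, the previous case gives $N^{-1}\EE\sum_\psi\|\hat\psi\|^2_{(\ep/4)}\to0$. We transfer this to real space, using the notation of Appendix D and working on the event used there. Now $\bar\alpha=1$, so $N\Delta=\ell$.

Let $|S|\le N^{1-\ep}$. Then $\|\one_S\psi\|^2=\sum_x\|\one_S\psi_x\|^2$. Let $\mathcal X$ be the set of $x$ such that $[x-\ell,x+\ell]$ contains more than $\ell N^{-\ep/2}$ points of $S$. For $x\notin\mathcal X$, Cauchy--Schwarz and~\eqref{L4} give
\[
\|\one_S\psi_x\|^2\le(\ell N^{-\ep/2})^{1/2}\|\psi_x\|_4^2\le C\Lambda^{1/2}N^{-\ep/4}\mathcal N_x .
\]
For the remaining $x$, put $Z=\bigcup_{x\in\mathcal X}\{k:|g(k)-y_x|\le N^{\ep/8}\Delta\}$. By the definition of $\mathcal N_x$,
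\[
\|\psi_x\|^2\le\|\one_Z\hat\psi_x\|^2+N^{-\ep/4}\mathcal N_x\qquad(x\in\mathcal X).
\]

A maximal $3\ell$-separated subset of $\mathcal X$ has at most $N^{1-\ep/2}/\ell$ points. Within distance $3\ell$ of each of them, $y_x$ varies by at most $C\Lambda\Delta$. By Lemma~\ref{level}, at most $C\Lambda\ell$ momenta have $g(k)$ in any given interval of length $\Delta$. So $|Z|\le C\Lambda N^{1-3\ep/8}\le N^{1-\ep/4}$.

Finally, $\sum_x|\hat\psi_x|^2$ is the momentum marginal of $\mu_\psi$, which is an average of translates of $|\hat\psi|^2$. Its weight on $Z$ is therefore at most $\|\hat\psi\|^2_{(\ep/4)}$. With~\eqref{Nx} we conclude that every eigenvector satisfies
\[
\|\psi\|^2_{(\ep)}\le\|\hat\psi\|^2_{(\ep/4)}+C\Lambda^3N^{-\ep/4}.
\]
This completes the proof of Theorem~\ref{ext}.\qed

\end{document}
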